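\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\tla}{\widetilde\lambda}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Converse Aubin--Nitsche Estimates for the Subspace Projection Method
and Coarse Spaces for Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Aubin--Nitsche constant $\eta_\K$ of a subspace $\K$ controls the errors of the Ritz pairs
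of a symmetric positive definite matrix. This paper asks how far the Ritz pairs control
$\eta_\K$. We give the largest possible $\eta_\K$ for prescribed eigenvalues and Ritz values,
and prove an inequality which also uses the Ritz vectors. For the finite element Dirichlet
Laplacian on a polytope of dimension $d\le3$, a subspace whose Ritz values and vectors all obey
the error bounds of linear elements of size $H$, without gap factors, satisfies
$\eta_\K\le CH^{6/(6+d)}$. This order is attained on every such domain once the underlying mesh
is fine enough, so $\eta_\K=O(H)$ does not follow. If these subspaces serve as coarse spaces in
the inverse power method on an augmented subspace, with the wanted eigenvalues separated from
the rest, then the worst asymptotic convergence factor has exact order $H^{12/(6+d)}$.
\end{abstract}

\section{Introduction}
A multigrid eigensolver is only as good as its coarse space. In geometric multigrid, the quality
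of that space is guaranteed by the duality argument of Aubin and Nitsche. He, Hong, Xie, Yue and
You \cite{HHXYY} carried this argument over to a symmetric positive definite matrix $A$ and an
arbitrary subspace $\K$ by means of the constant
\[
\eta_\K=\sup_{\|g\|_2=1}\ \inf_{v\in\K}\|A^{-1}g-v\|_A .
\]
They used it to estimate Ritz vectors and to analyze an inverse power method on $\K$ augmented by
the current iterates. The convergence factor of that method was later shown to be
$O(\eta_\K^2)$ \cite{DWXZ}. Spaces with small $\eta_\K$ are constructed, for example, in
\cite{HuVassilevski,XieZhangOwhadi}.

For algebraic multigrid, the constant is estimated in \cite{HHXYY} when $\K$ is spanned by exact
eigenvectors. From this comes the design criterion that $\K$ should approximate the eigenvectors
of the small eigenvalues. A similar principle has long been used for linear systems
\cite{Brandt,AMGe}, where it is understood that approximating each mode is weaker than
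approximating all their combinations (cf.\ \cite{ManteuffelSouthworth}). This raises a converse
question. \emph{Suppose that every Ritz pair of $\K$ is as accurate as one could hope for from a
mesh of size $H$. How large can $\eta_\K$ be, and how slowly can the method converge?}

To our knowledge, this question has not been studied. Sharp and two-sided estimates for
individual Ritz pairs are classical \cite{BabuskaOsborn,Knyazev}, but $\eta_\K$ involves all modes
at once. The eigenvalue bound of Liu \cite{Liu} reads
$1/\lambda_j-1/\tla_j\le\eta_\K^2$, and goes in the opposite direction. The closest result that we
know lies outside numerical analysis. It is the bound of Hundertmark and Simon
\cite{HundertmarkSimon} for the spectral shift function, which implies Lemma \ref{lem:pair} below
and uses eigenvalues only.

We first show that, for given eigenvalues $\lambda_j$ and Ritz values $\tla_j$, the maximum of
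$\eta_\K^2$ is the length of the union of the intervals $[1/\tla_j,1/\lambda_j]$, where missing
Ritz values count as infinite. The main step is then an inequality which brings in the Ritz
vectors (Theorem \ref{thm:pairs}), together with a matching construction. For the model spectrum
$\lambda_j=j^{2/d}$, small $H$ and a large enough matrix, they give the following worst orders of
$\eta_\K$. The vector errors are relative errors and carry no gap factor.
\begin{center}
\begin{tabular}{l|ccc}
known for every $j$ & $d=1$ & $d=2$ & $d\ge3$\\ \hline
$1/\lambda_j-1/\tla_j\le H^2$ & $H^{2/3}$ & $H^{1/2}$ & $H^{2/(2+d)}$\\
and energy error $\le H\sqrt{\lambda_j}$ & $H^{3/4}$ & $H^{2/3}|\log H|^{1/2}$ & $H^{4/(4+d)}$\\
and $L^2$ error $\le H^2\lambda_j$ & $H^{6/7}$ & $H^{3/4}$ & $H^{6/(6+d)}$
\end{tabular}
\end{center}
The last row remains sharp for the Dirichlet Laplacian on every polytope of dimension $d\le3$,
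discretized on a sufficiently fine mesh. The worst asymptotic convergence factor for a fixed,
separated group of lowest eigenvalues is then of order $H^{3/2}$ in two dimensions and $H^{4/3}$
in three, instead of $H^2$. The spaces which attain these orders are not claimed to have sparse
bases.

Section 2 fixes the notation. Sections 3 and 4 contain the estimates from Ritz values and from
Ritz pairs. Section 5 treats the inverse power method, and Section 6 applies the results to the
Laplace eigenvalue problem. The paper ends with a few remarks.

\section{Subspace projection method}
Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and $T=A^{-1}$. We write
$(x,y)=x^Ty$ and $(x,y)_A=x^TAy$, with norms $\|\cdot\|_2$ and $\|\cdot\|_A$. Let $\K$ be a
subspace of dimension $m$, $1\le m<n$, and let $\mathcal R_\K$ and $\mathcal P_\K$ be the
orthogonal projections onto $\K$ in these two inner products.

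The eigenpairs $(\lambda_j,u_j)$ of $A$ and the Ritz pairs $(\tla_j,\widetilde u_j)$ of $\K$ are
ordered increasingly, and both families of vectors are $A$-orthonormal. We put
\[
\mu_j=1/\lambda_j,\qquad \mu_{n+1}=0,\qquad \tmu_j=1/\tla_j\ \ (j\le m),\qquad \tmu_j=0\ \ (j>m).
\]
Thus $\tmu_1,\dots,\tmu_m$ are the eigenvalues of $\mathcal P_\K T|_\K$. The vectors $u_j$ and
$\widetilde u_j$, rescaled to unit $L^2$-norm, are called $x_j$ and $\widetilde x_j$. The angle
$\theta_j\in[0,\pi/2]$ is given by $\cos\theta_j=|(x_j,\widetilde x_j)|$.

\begin{definition}
The Aubin--Nitsche constant and the weak approximation constant of $\K$ are
\[
\eta_\K=\max_{\|g\|_2=1}\|(I-\mathcal P_\K)Tg\|_A,\qquad
\zeta_\K=\max_{\|v\|_A=1}\|(I-\mathcal R_\K)v\|_2 .
\]
The error set of $\K$ is $J_\K=\bigcup_{j=1}^n[\tmu_j,\mu_j]$, and $|J_\K|$ is its length.
\end{definition}

\begin{proposition}\label{prop:basic}
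The matrix $T_\K=\mathcal P_\K T$ equals $\sum_{j\le m}\tmu_j\widetilde x_j\widetilde x_j^T$ and
satisfies $0\le T_\K\le T$. Moreover,
\begin{equation}\label{eq:basic}
\eta_\K^2=\|T-T_\K\|_2=\max_w\|w\|_2^2,\qquad \zeta_\K=\max_w\|Aw\|_2^{-1},
\end{equation}
where $w$ ranges over the vectors with $w\perp_A\K$ and $\|w\|_A=1$.
\end{proposition}
\begin{proof}
We have $\mathcal P_\K Tg=\sum_j(g,\widetilde u_j)\widetilde u_j$ and
\[
((T-T_\K)g,g)=\|(I-\mathcal P_\K)Tg\|_A^2=\max_w\,(g,w)^2 .
\]
Up to scaling, the vectors $Aw$ are exactly the nonzero vectors $L^2$-orthogonal to $\K$. Hence
$\|(I-\mathcal R_\K)v\|_2=\max_w(v,w)_A/\|Aw\|_2$. Now maximize over $g$ and $v$.
\end{proof}

We need Cauchy's interlacing theorem and its converse.
\begin{lemma}[\cite{FanPall}]\label{lem:FP}
Numbers $\tmu_1\ge\dots\ge\tmu_m$ are the reciprocal Ritz values of some $m$-dimensional
subspace of $\mathbb R^n$ if and only if $\mu_j\ge\tmu_j\ge\mu_{j+n-m}$ for $1\le j\le m$.
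\end{lemma}
We call such a list \emph{admissible}.

\section{Converse estimate from Ritz values}
By (\ref{eq:basic}), each of the two constants of $\K$ is also the constant of some hyperplane
containing $\K$. For a hyperplane, both are determined by the Ritz values.

\begin{lemma}\label{lem:hyper}
Let $\|w\|_A=1$. Let $\widehat\mu_1\ge\dots\ge\widehat\mu_{n-1}$ be the reciprocal Ritz values of
$\W=\{v:(v,w)_A=0\}$. Then
\begin{gather}
\|w\|_2^2=|J_\W|,\qquad \|Aw\|_2^{-2}=\mu_n\prod_{j<n}\frac{\mu_j}{\widehat\mu_j},\label{eq:hyp1}\\
z\big((zI-T)^{-1}w,w\big)_A=\exp\int_{J_\W}\frac{dt}{z-t}\qquad(z>\mu_1).\label{eq:hyp2}
\end{gather}
\end{lemma}
\begin{proof}
Put $\widehat\mu_n=0$. By interlacing, the intervals $[\widehat\mu_j,\mu_j]$ have disjoint
interiors. Write $T$ in an $A$-orthonormal basis which contains $w$. The trace and Cramer's rule
give
\[
(Tw,w)_A=\sum_{j\le n}(\mu_j-\widehat\mu_j),\qquad
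\big((zI-T)^{-1}w,w\big)_A=\frac{\prod_{j<n}(z-\widehat\mu_j)}{\prod_{j\le n}(z-\mu_j)} .
\]
The first identity, and the second at $z=0$, are (\ref{eq:hyp1}). For $z>\mu_1$, multiply the
second by $z=z-\widehat\mu_n$ and take logarithms to obtain (\ref{eq:hyp2}).
\end{proof}

\begin{lemma}\label{lem:extremal}
Every admissible list is realized by a subspace $\K$ lying in a hyperplane $\W$ with reciprocal
Ritz values $\mu_j^*=\max\{\tmu_j,\mu_{j+1}\}$, $j<n$. For this hyperplane, $J_\W=J_\K$.
\end{lemma}
\begin{proof}
Since $\mu_j\ge\mu_j^*\ge\mu_{j+1}$, Lemma \ref{lem:FP} provides $\W$. For $j\le m$,
\[
\mu_j^*\ge\tmu_j\ge\max\{\tmu_{j+n-1-m},\mu_{j+n-m}\}=\mu^*_{j+n-1-m}.
\]
So the same lemma, used inside $\W$, provides $\K$. Clearly $J_\W\subset J_\K$. Conversely, let
$t\in[\tmu_i,\mu_i]$, and let $j\le n$ be the largest index with $\mu_j\ge t$. Then $j\ge i$, so
$t\in[\mu_j^*,\mu_j]$, where $\mu_n^*=0$.
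\end{proof}

\begin{theorem}\label{thm:values}
Every subspace $\K$ satisfies
\begin{gather}
\max_{j\le n}(\mu_j-\tmu_j)\le\eta_\K^2\le|J_\K|
=\mu_{m+1}+\sum_{j=1}^m\min\{\mu_j-\tmu_j,\ \mu_j-\mu_{j+1}\},\label{eq:eta}\\
\zeta_\K^2\le\frac1{\lambda_{m+1}}\prod_{j=1}^m\frac{\min\{\tla_j,\lambda_{j+1}\}}{\lambda_j}.
\label{eq:zeta}
\end{gather}
For each admissible list, one subspace attains both upper bounds, and the possible values of
$\eta_\K^2$ form an interval. If $n\ge2m$, the left end of this interval exceeds the lower bound
in (\ref{eq:eta}) by at most $\mu_{n-m+1}$.
\end{theorem}
\begin{proof}
The lower bound, which is that of \cite{Liu}, is Weyl's inequality for $T$ and $T_\K$. A
hyperplane $\W\supset\K$ has $\widehat\mu_j\ge\mu_j^*$, by the min-max principle and interlacing.
Inserting this in (\ref{eq:hyp1}) and using (\ref{eq:basic}), we get
\[
\eta_\K^2\le\sum_{j\le n}(\mu_j-\mu_j^*)=|J_\K|,\qquad
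\zeta_\K^2\le\mu_n\prod_{j<n}\mu_j/\mu_j^* .
\]
The terms with $j>m$ telescope, which gives the stated expressions. The subspace of Lemma
\ref{lem:extremal} gives equality in both.

Next, suppose that $0\le Y\le T$, $\operatorname{rank}Y=m$ and $\operatorname{rank}(T-Y)\le n-m$.
Then $A^{1/2}YA^{1/2}$ has rank $m$ and has the eigenvalue $1$ at least $m$ times. It is therefore
a projection, and $Y=T_\K$ with $\K=\operatorname{range}Y$. By the solution of Horn's problem
\cite{Fulton}, the ordered spectra of the differences of two real symmetric matrices with fixed
spectra form a convex set. The possible spectra of $T-T_\K$ are those members whose $m$ smallest
entries vanish. They form a convex set too, so their largest entries fill an interval.

Finally, let $n\ge2m$. Choose $\widetilde u_j\in\spn\{u_j,u_{n-m+j}\}$ with Rayleigh quotient
$\tla_j$. The nonzero eigenvalues of $T-T_\K$ are then $\mu_j-\tmu_j+\mu_{n-m+j}$ for $j\le m$,
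and $\mu_j$ for $m<j\le n-m$. This proves the last assertion.
\end{proof}

\begin{remark}
The maximum in (\ref{eq:eta}) can also be deduced from Horn's problem and the known extreme terms
of a skew Schur function \cite{McNamara}. The hyperplane argument has the advantage of giving
(\ref{eq:zeta}) and Theorem \ref{thm:rate} as well.
\end{remark}

\begin{remark}
Take for $(\cdot,\cdot)$ the inner product of the symmetrized form of an $A$-convergent smoother.
The symmetric two-grid method for $Ax=b$ then has energy contraction number $1-\zeta_\K^{-2}$
\cite{FVZ,XuZikatanov}. So (\ref{eq:zeta}) gives its exact worst case for prescribed spectra of
the fine and coarse pencils.
\end{remark}

\section{Converse estimate from Ritz pairs}
Estimate (\ref{eq:eta}) learns nothing from a Ritz value whose error exceeds the local spacing
of the spectrum. To go further, we add one and the same matrix to $T$ and $T_\K$. This leaves
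their difference unchanged, but it can merge many eigenvalues of $T$ into one. Accurate Ritz
vectors force the corresponding eigenvalues of $T_\K$ to merge approximately as well.

We need the upper bound of (\ref{eq:eta}) for a general pair of matrices. It follows from
\cite{HundertmarkSimon}, and we include a direct proof.

\begin{lemma}\label{lem:pair}
Let $M_1\le M_2$ be symmetric, with decreasingly ordered eigenvalues $\alpha_j$ and $\beta_j$.
Then $\|M_2-M_1\|_2\le\big|\bigcup_j[\alpha_j,\beta_j]\big|$.
\end{lemma}
\begin{proof}
Let $\nu$ be the largest eigenvalue of $M_2-M_1$, with unit eigenvector $g$. Then
$M_1\le M_2-\nu gg^T\le M_2$, so the eigenvalues $\widehat\beta_j$ of the middle matrix lie in
$[\alpha_j,\beta_j]$. By rank-one interlacing, the intervals $[\widehat\beta_j,\beta_j]$ have
disjoint interiors. Their total length is the difference of the traces, which is $\nu$.
\end{proof}

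\begin{theorem}\label{thm:pairs}
Let $0\le N\le m$, and partition $\{1,\dots,N\}$ in any way into blocks $B$ of consecutive indices.
Then
\begin{equation}\label{eq:pairs}
\eta_\K^2\le\mu_{N+1}+\sum_B\bigg[\max_{j\in B}(\mu_j-\tmu_j)
+(\mu_{\min B}-\mu_{\max B})\Big(\sum_{j\in B}\sin^2\theta_j\Big)^{1/2}\bigg].
\end{equation}
\end{theorem}
\begin{proof}
For a block $B=\{a,\dots,b\}$, call the two terms in the bracket $\varepsilon_B$ and $\sigma_B$.
Define
\[
G_B=\sum_{j\in B}(\mu_a-\mu_j)x_jx_j^T=\sum_{i=a}^{b-1}(\mu_i-\mu_{i+1})\Pi_i,\qquad
\Pi_i=\sum_{j=i+1}^bx_jx_j^T .
\]
Define $\widetilde G_B$ and $\widetilde\Pi_i$ by replacing $x_j$ with $\widetilde x_j$, keeping
the coefficients. The orthogonal projections $\Pi_i$ and $\widetilde\Pi_i$ have equal rank, so
\[
\|\Pi_i-\widetilde\Pi_i\|_2^2=\|(I-\widetilde\Pi_i)\Pi_i\|_2^2
\le\sum_{j=i+1}^b\|(I-\widetilde\Pi_i)x_j\|_2^2\le\sum_{j\in B}\sin^2\theta_j .
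\]
Therefore $\|G_B-\widetilde G_B\|_2\le\sigma_B$.

Put $G=\sum_BG_B$, $M_1=T_\K+G$ and $M_2=T+G$, with eigenvalues $\alpha_j$ and $\beta_j$ as in
Lemma \ref{lem:pair}. We have $\beta_j=\mu_a$ for $j\in B$, and $\beta_j=\mu_j$ for $j>N$. All the
matrices $G_B$ are positive semidefinite. Hence, for each block,
\begin{equation}\label{eq:oneblock}
M_1\ge T_\K+G_B\ge T_\K+\widetilde G_B-\sigma_BI .
\end{equation}
The vectors $\widetilde x_1,\dots,\widetilde x_b$ are eigenvectors of $T_\K+\widetilde G_B$. The
eigenvalue is $\mu_a-(\mu_j-\tmu_j)$ for $j\in B$, and $\tmu_j\ge\tmu_a$ for $j<a$. Each of these
$b$ numbers is at least $\mu_a-\varepsilon_B$. By (\ref{eq:oneblock}),
$\alpha_b\ge\mu_a-\varepsilon_B-\sigma_B$.

Thus the intervals $[\alpha_j,\beta_j]$ with $j\in B$ all lie in one interval of length
$\varepsilon_B+\sigma_B$. Those with $j>N$ lie in $[0,\mu_{N+1}]$, because $M_1\ge0$. Since
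$\|M_2-M_1\|_2=\eta_\K^2$, Lemma \ref{lem:pair} gives (\ref{eq:pairs}).
\end{proof}

We apply this theorem to subspaces whose errors have the form familiar from linear finite
elements \cite{StrangFix}.

\begin{definition}
Let $H>0$ and $s\in\{0,1,2\}$. The subspace $\K$ is $(H,s)$-accurate if, for some choice of the
eigenvectors and Ritz vectors,
\begin{equation}\label{eq:accurate}
\mu_j-\tmu_j\le H^2\quad(j\le n),\qquad \sin^2\theta_j\le(H^2\lambda_j)^s\quad(j\le m).
\end{equation}
\end{definition}
The first condition says that $\tla_j-\lambda_j\le H^2\lambda_j\tla_j$ for $j\le m$ and that
$\lambda_{m+1}\ge H^{-2}$. For $s=0$ the second condition is empty. The squared energy error of a
Ritz vector is
\[
\|u_j-(u_j,\widetilde u_j)_A\widetilde u_j\|_A^2=1-(\tmu_j/\mu_j)\cos^2\theta_j ,
\]
which lies between the maximum and the sum of $1-\tmu_j/\mu_j$ and $\sin^2\theta_j$. So $s=1$
adds the energy estimate of order $H\sqrt{\lambda_j}$, up to a factor $\sqrt2$. The case $s=2$
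adds the $L^2$ estimate of order $H^2\lambda_j$ as well.

General finite element estimates for eigenvectors contain gap factors, which (\ref{eq:accurate})
does not allow. The next lemma shows that $\eta_\K$ can be large even under this stricter demand.

\begin{lemma}\label{lem:construct}
Let $m\ge1$ be the number of $\mu_j>H^2$. Assume that $n\ge3m$ and $\mu_{n-m+1}\le H^2/2$. Let
$B_1,\dots,B_q$ be nonempty subsets of $\{1,\dots,m\}$, and put
$\delta_{ab}=\min\{|\mu_i-\mu_j|:i\in B_a,\ j\in B_b\}$. Assume that
\begin{equation}\label{eq:clusters}
\delta_{ab}\ge H^2\quad(a\ne b),\qquad
\frac{H^4}{\#B_a}\sum_{b\ne a}\delta_{ab}^{-2}\le(H^2\lambda_j)^s\quad(j\in B_a).
\end{equation}
Then there is an $(H,s)$-accurate subspace $\K$ of dimension $m$ with $\eta_\K^2\ge qH^2/5$.
If all indices in the sets $B_a$ exceed $k$, and $\U=\spn\{u_1,\dots,u_k\}$, then also
$\K\cap\U=\{0\}$ and $\eta_{\K+\U}^2\ge qH^2/5$.
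\end{lemma}
\begin{proof}
Put $\gamma=H^2/4$, $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_m)$ and
$\widetilde\Sigma=\Sigma-\gamma I$.

\emph{Step 1: a rotation.} Let $v_a\in\mathbb R^m$ be the indicator vector of $B_a$, scaled to
unit length, and let $v=\sum_av_a$. Define a skew-symmetric matrix by
\[
S_{ij}=\frac\gamma2\,\frac{v(i)v(j)}{\mu_i-\mu_j}\quad\text{if }i\in B_a,\ j\in B_b,\ a\ne b,
\]
and $S_{ij}=0$ otherwise. Then $2(\Sigma S-S\Sigma)=\gamma(vv^T-\sum_av_av_a^T)$. The matrix
$Q=(I-S)^{-1}(I+S)$ is orthogonal, and $D=\Sigma-Q\widetilde\Sigma Q^T$ satisfies
\begin{equation}\label{eq:cayley}
(I+S)^TD(I+S)=2(\Sigma S-S\Sigma)+\gamma(I+S^TS)\ge\gamma vv^T .
\end{equation}
In particular $D\ge0$.

Hilbert's inequality, in the form of Montgomery and Vaughan \cite{MV}, says that the matrix with
zero diagonal and off-diagonal entries $1/(t_a-t_b)$ has norm at most $\pi/\min_{a\ne b}|t_a-t_b|$.
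Let $t_a=\mu_{j_a}$, with the indices $j_a$ independent and uniformly distributed in $B_a$.
Jensen's inequality gives
\[
\|Sv\|_2^2\le\frac{\gamma^2}4\,\mathbb E\sum_a\Big(\sum_{b\ne a}\frac1{t_a-t_b}\Big)^2
\le\frac{\gamma^2\pi^2q}{4H^4}\le\frac q4 .
\]
So $y=(I+S)v$ has $\|y\|_2^2=q+\|Sv\|_2^2\le5q/4$. By (\ref{eq:cayley}),
\begin{equation}\label{eq:large}
y^TDy\ge\gamma q^2\ge\tfrac15qH^2\|y\|_2^2 .
\end{equation}
Furthermore, $Q-I=2(I-S)^{-1}S$ and $\|(I-S)^{-1}\|_2\le1$. For the coordinate vector $e_j$,
condition (\ref{eq:clusters}) yields
\begin{equation}\label{eq:diag}
1-Q_{jj}^2\le\|(Q-I)e_j\|_2^2\le4\|Se_j\|_2^2\le\tfrac1{16}(H^2\lambda_j)^s .
\end{equation}

\emph{Step 2: the subspace.} Let $\bar\mu=\mu_{n-m+1}$. For $j\le m$, choose
$f_j\in\spn\{u_{n-2m+j},u_{n-m+j}\}$ with $\|f_j\|_A=1$ and $\|f_j\|_2^2=\bar\mu$. The vectors
$u_1,\dots,u_m,f_1,\dots,f_m$ are orthogonal in both inner products. Set
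$X=(\Sigma-\bar\mu I)^{-1/2}Q(\widetilde\Sigma-\bar\mu I)^{1/2}$. Then
\begin{equation}\label{eq:contraction}
I-XX^T=(\Sigma-\bar\mu I)^{-1/2}D(\Sigma-\bar\mu I)^{-1/2}\ge0,
\end{equation}
so $Z=(I-X^TX)^{1/2}$ exists. Let $\K$ be spanned by the vectors
\[
\widetilde u_j=\sum_{i=1}^m(X_{ij}u_i+Z_{ij}f_i),\qquad j=1,\dots,m .
\]
Their energy Gram matrix is $X^TX+Z^2=I$, and their $L^2$ Gram matrix is
$X^T\Sigma X+\bar\mu Z^2=\widetilde\Sigma$. They are therefore Ritz vectors, in the correct
order, with $\tmu_j=\mu_j-\gamma$. Also
\[
\cos^2\theta_j=\frac{\mu_j}{\tmu_j}X_{jj}^2
=Q_{jj}^2\Big(1-\frac{\bar\mu\gamma}{\tmu_j(\mu_j-\bar\mu)}\Big).
\]
Since $\tmu_j\ge3\mu_j/4$ and $\mu_j-\bar\mu\ge\mu_j/2$, the last fraction is at most
$(H^2\lambda_j)^2/3$. Together with (\ref{eq:diag}), $H^2\lambda_j<1$ and $\mu_{m+1}\le H^2$, this
proves (\ref{eq:accurate}).

\emph{Step 3: the constant.} The matrix $\big(x_i^T(T-T_\K)x_l\big)_{i,l\le m}$ equals
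$\Sigma^{1/2}(I-XX^T)\Sigma^{1/2}$. By (\ref{eq:contraction}) this is $\Gamma D\Gamma$, where
$\Gamma=\Sigma^{1/2}(\Sigma-\bar\mu I)^{-1/2}\ge I$ is diagonal. For
$g=\sum_i(\Gamma^{-1}y)_ix_i$, estimate (\ref{eq:large}) gives
\[
\|(I-\mathcal P_\K)Tg\|_A^2=y^TDy\ge\tfrac15qH^2\|g\|_2^2 .
\]

Under the last assumption of the lemma, $Q$ fixes the first $k$ coordinates, and $y$ vanishes
there. Then $X$ and $Z$ are block diagonal, and their leading $k\times k$ blocks are diagonal and
positive. Hence $\K+\U$ is the $A$-orthogonal sum of $\spn\{u_j,f_j:j\le k\}$ and
$\spn\{\widetilde u_j:j>k\}$, and has dimension $m+k$. The vector $Tg$ is $A$-orthogonal to the
first summand, so $\mathcal P_{\K+\U}Tg=\mathcal P_\K Tg$.
\end{proof}

For an integer $d\ge1$, define
\[
\psi_s(H)=\begin{cases}
H^{3/4},&(s,d)=(1,1),\\
H^{2/3}|\log H|^{1/2},&(s,d)=(1,2),\\
H^{(2s+2)/(2s+2+d)},&\text{otherwise.}
\end{cases}
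\]

\begin{theorem}\label{thm:orders}
Let $s\in\{0,1,2\}$ and $0<H\le1/2$.
\begin{enumerate}
\item[(i)] If $\mu_j\le C_0j^{-2/d}$ for all $j$, then every $(H,s)$-accurate subspace satisfies
$\eta_\K\le C\psi_s(H)$, where $C$ depends only on $C_0$ and $d$.
\item[(ii)] Let $\lambda_j=j^{2/d}$. There are $c,C,H_0>0$, depending only on $d$, such that for
$H\le H_0$ and $n\ge CH^{-d}$ some $(H,s)$-accurate subspace of dimension at most $H^{-d}$
satisfies $\eta_\K\ge c\,\psi_s(H)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\varepsilon=H^2$. For $\tau\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, let
\[
p_\tau=\min\Big\{\tau^{-d/2},\ \big(\tau^{-d/2}(\tau/\varepsilon)^{2-s}\big)^{1/3}\Big\},\qquad
q_\tau=\min\{\tau/\varepsilon,\ p_\tau\}.
\]
Let $q_*=\max_\tau q_\tau$, and let $\mathcal D$ be the set of maximizers. As a minimum of powers
of $\tau$, the sequence $q_\tau$ first grows and then decays geometrically, except for a constant
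stretch when $(s,d)=(1,2)$. Comparing the three powers gives the following.
\begin{itemize}
\item For $(s,d)=(1,1)$, the peak is at $\tau\asymp\varepsilon^{1/2}$, and
$q_*\asymp\varepsilon^{-1/4}$.
\item For $(s,d)=(1,2)$, the constant value is $\varepsilon^{-1/3}$, taken for
$\varepsilon^{2/3}\le\tau\le\varepsilon^{1/3}$.
\item Otherwise the peak is at $\tau\asymp\varepsilon^{(2s+2)/(2s+2+d)}$, and there
$q_*\asymp\tau/\varepsilon$.
\end{itemize}
In all cases,
\begin{equation}\label{eq:sum}
\varepsilon\sum_\tau q_\tau\asymp\varepsilon q_*\,\#\mathcal D\asymp\psi_s(H)^2 .
\end{equation}

(i) The ratio $\varepsilon p_\tau/\tau$ decreases to zero and exceeds $1$ at $\tau=\varepsilon$.
Let $\nu$ be the first $\tau$ at which it is at most $1$. Then $\nu=2\varepsilon q_{\nu/2}$, and
$q_\tau=p_\tau$ for $\tau\ge\nu$. We use Theorem \ref{thm:pairs} with $N=\#\{j:\mu_j>\nu\}$. This
number is at most $m$, because $\mu_{m+1}\le\varepsilon$.

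For $\tau\ge\nu$, the interval $(\tau,2\tau]$ contains $n_\tau\le(C_0/\tau)^{d/2}$ of the $\mu_j$.
Blocks of single indices contribute at most $\varepsilon n_\tau$ to (\ref{eq:pairs}).
Alternatively, if $n_\tau\ge1$, put $z=n_\tau(\tau/\varepsilon)^{2-s}\ge1$. Cut the interval into
$l=\lceil z^{1/3}\rceil$ equal parts, and let the nonempty parts define the blocks. By the
Cauchy--Schwarz inequality, their contribution is at most
\[
l\varepsilon+\frac\tau l\Big(\frac\varepsilon\tau\Big)^{s/2}\sum_B\sqrt{\#B}
\le\varepsilon\big(l+\sqrt{z/l}\big)\le3\varepsilon z^{1/3}.
\]
The better of the two choices contributes at most $C\varepsilon p_\tau$. Thus
$\eta_\K^2\le\nu+C\varepsilon\sum_{\tau\ge\nu}q_\tau$, and (\ref{eq:sum}) proves (i).

(ii) Let $r=\lfloor c_1q_*\rfloor$, with a small constant $c_1\le1/2$ to be fixed. For small $H$
we have $r\ge\#\mathcal D$. The spectrum has the following property, with $c_2>0$ independent
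of $c_1$:
\begin{equation}\label{eq:density}
\begin{gathered}
\text{for }\tau\in\mathcal D,\text{ each open subinterval of }(\tau,2\tau)
\text{ of length }\tau/(2r)\\
\text{contains at least }c_2\tau^{-d/2}/r\text{ of the }\mu_j .
\end{gathered}
\end{equation}
Indeed, the count is at least $\frac d2\,\frac{\tau}{2r}\,(2\tau)^{-1-d/2}-1$, and
$\tau^{-d/2}/r\ge1/c_1$ is large.

For $\tau\in\mathcal D$ and $1\le i\le r$, form the set of indices $j$ with
\[
1+\frac{2i-1}{2r}<\frac{\mu_j}\tau<1+\frac{2i}{2r}.
\]
This gives $q=r\,\#\mathcal D$ sets $B_a$. Their mutual distances are at least
$\min_{\mathcal D}\tau/(2r)\ge\varepsilon/(2c_1)\ge H^2$.

Fix a set $B_a$ belonging to $\tau$. Consecutive sets belonging to values $\tau'\ge\tau/2$ are at
least $\tau/(4r)$ apart. The other sets number at most $r^2$ and lie at distance at least $\tau/2$
from $B_a$. Hence $\sum_{b\ne a}\delta_{ab}^{-2}\le60r^2/\tau^2$. By (\ref{eq:density}) and
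$r\le c_1p_\tau$,
\[
\frac{H^4}{\#B_a}\sum_{b\ne a}\delta_{ab}^{-2}
\le\frac{60r^3\tau^{d/2}}{c_2}\Big(\frac\varepsilon\tau\Big)^2
\le\frac{60c_1^3}{c_2}\Big(\frac\varepsilon\tau\Big)^s .
\]
For $j\in B_a$ we have $(H^2\lambda_j)^s\ge\frac14(\varepsilon/\tau)^s$. So (\ref{eq:clusters})
holds when $240c_1^3\le c_2$. The remaining assumptions of Lemma \ref{lem:construct} follow from
$n\ge CH^{-d}$. That lemma and (\ref{eq:sum}) prove (ii).
\end{proof}

\begin{remark}
For $s=2$, an interval $(\tau,2\tau]$ containing $n_\tau$ eigenvalues costs at most
$3H^2n_\tau^{1/3}$, against $H^2n_\tau$ when the Ritz vectors are ignored. The cube root was
suggested by LeVeque's discrepancy inequality \cite{LeVeque}, where positivity likewise turns a
mean square bound into a uniform one.
\end{remark}

\section{Inverse power method on a subspace}
We now turn to the iteration of \cite{HHXYY} for $\U=\spn\{u_1,\dots,u_k\}$, written as a map of
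$k$-dimensional subspaces.

\begin{algorithm}[\cite{HHXYY}]\label{alg}
Given $\X$, compute $\Phi(\X)$ as follows.
\begin{enumerate}
\item Let $\widetilde\X$ be the span of the first $k$ Ritz vectors of $\K+\X$.
\item Put $\Phi(\X)=A^{-1}\widetilde\X$.
\end{enumerate}
\end{algorithm}

We assume that
\begin{equation}\label{eq:regular}
\lambda_k<\lambda_{k+1},\qquad\K\cap\U=\{0\},\qquad m+k<n .
\end{equation}
Near $\U$, the space $\K+\X$ then depends smoothly on $\X$, and its first $k$ Ritz values are
separated from the others. So $\Phi$ is smooth near its fixed point $\U$. The \emph{asymptotic
convergence factor} $\rho_\K$ is the spectral radius of the derivative $\Phi'(\U)$.

The following auxiliary lemma is a shifted form of the two-grid identity of \cite{FVZ}. An upper
bound of the order in (\ref{eq:twosided}) is already in \cite{DWXZ}.

\begin{lemma}\label{lem:rate}
Under (\ref{eq:regular}),
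\begin{equation}\label{eq:rho}
\frac1{1-\rho_\K}=\max\Big\{\mu_k\big((\mu_kI-T)^{-1}w,w\big)_A:\ w\perp_A\K+\U,\ \|w\|_A=1\Big\},
\end{equation}
where the inverse is taken on $\U^\perp$. Consequently,
\begin{equation}\label{eq:twosided}
\lambda_k\eta_{\K+\U}^2\le\rho_\K\le\frac{\eta_\K^2}{\mu_k-\mu_{k+1}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $\K'=(\K+\U)\cap\U^\perp$. Write $\X=\spn\{u_i+e_i\}$ and
$\widetilde\X=\spn\{u_i+\widetilde e_i\}$ with $e_i,\widetilde e_i\in\U^\perp$, and let
$\delta=\max_i\|e_i\|_A$. By smoothness, $\widetilde e_i=O(\delta)$. The vector
$\widetilde e_i-e_i$ lies in $\K\oplus\X$, and both its components are $O(\delta)$. Projecting
onto $\U^\perp$ shows that it is within $O(\delta^2)$ of $\K'$.

The Galerkin condition says that $T(u_i+\widetilde e_i)-\sum_l\Theta_{il}(u_l+\widetilde e_l)$ is
$A$-orthogonal to $\K+\X$, for a matrix $\Theta=\operatorname{diag}(\mu_1,\dots,\mu_k)+O(\delta)$.
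This residual is $O(\delta)$, and unit vectors of $\K'$ are within $O(\delta)$ of $\K+\X$. With
$F_i=(\mu_iI-T)|_{\U^\perp}$, we obtain $(F_i\widetilde e_i,v)_A=O(\delta^2)$ for unit $v\in\K'$.

Hence $\widetilde e_i=P_ie_i+O(\delta^2)$, where $P_i$ is the projection along $\K'$ that is
orthogonal in the inner product $(F_i\cdot,\cdot)_A$ on $\U^\perp$. Since
$\Phi(\X)=\spn\{u_i+\lambda_iT\widetilde e_i\}$, the derivative is block diagonal with blocks
$\lambda_iTP_i$. The operator $T$ is selfadjoint and positive in that inner product. So the
spectral radius of the $i$th block is
\[
\max_{e\in\operatorname{range}P_i}\frac{\lambda_i(Te,F_ie)_A}{(e,F_ie)_A}
=1-\min_{w\perp_A\K+\U}\frac{(w,w)_A}{\mu_i(F_i^{-1}w,w)_A},
\]
where $w=F_ie$. It is largest for $i=k$, which proves (\ref{eq:rho}).

On $[0,\mu_{k+1}]$, the function $\mu_k/(\mu_k-t)$ is convex and at most
$1+t/(\mu_k-\mu_{k+1})$. Jensen's inequality, the identity $(Tw,w)_A=\|w\|_2^2$ and
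(\ref{eq:basic}) now give (\ref{eq:twosided}).
\end{proof}

\begin{theorem}\label{thm:rate}
Assume (\ref{eq:regular}), and let $J=\bigcup_{j>k}[\tmu_j,\mu_j]$. Then
\begin{equation}\label{eq:worst}
\rho_\K\le1-\exp\Big(-\int_J\frac{dt}{\mu_k-t}\Big).
\end{equation}
Let $k<m\le n/2$. Every admissible list with $\tmu_j<\mu_j$ for $j\le k$ and
$\tmu_m\ge\mu_{n-m+1}$ is realized by a subspace which satisfies (\ref{eq:regular}) and gives
equality.
\end{theorem}
\begin{proof}
Take $w$ as in (\ref{eq:rho}). Its hyperplane contains $\U$ and $\K$. So its reciprocal Ritz
values satisfy $\widehat\mu_j=\mu_j$ for $j\le k$, and $\widehat\mu_j\ge\tmu_j$ for $j>k$. Apply
(\ref{eq:hyp2}) to the restriction of $A$ to $\U^\perp$, with $z=\mu_k$. The error set there is
contained in $J$, and (\ref{eq:worst}) follows.

For equality, choose for each $j\le k$ a vector in $\spn\{u_j,u_{n+1-j}\}$ with Rayleigh quotient
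$\tla_j$. Its component along $u_{n+1-j}$ is nonzero. Let $\K_1$ be the span of these vectors.
Since $\tmu_m\ge\mu_{n-m+1}$, the list $\tmu_{k+1},\dots,\tmu_m$ is admissible for the restriction
of $A$ to $\spn\{u_{k+1},\dots,u_{n-k}\}$. In that space, Lemma \ref{lem:extremal} gives a subspace
$\K_2$ and a hyperplane containing it, with $A$-unit normal $w$. The error set of the hyperplane
is $\bigcup_{k<j\le n-k}[\tmu_j,\mu_j]$, which equals $J$ because $m+1\le n-k$.

The space $\K=\K_1+\K_2$ has the prescribed Ritz values and satisfies (\ref{eq:regular}). As
$w\perp_A\K+\U$, formulas (\ref{eq:hyp2}) and (\ref{eq:rho}) give equality in (\ref{eq:worst}).
\end{proof}

\begin{remark}
If $\tla_j=\lambda_j$ for $k<j\le m$, the bound is $\lambda_k/\lambda_{m+1}$. If each of these Ritz
values is displaced by just one position, so that $\tla_j=\lambda_{j+1}$, it becomes
$\lambda_k/\lambda_{k+1}$. This is the factor of inverse iteration with no coarse space at all.
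\end{remark}

\section{Coarse spaces for the Laplace eigenvalue problem}
Let $\Omega\subset\mathbb R^d$ be a bounded polytope, and let $\lambda_j(\Omega)$ be the
eigenvalues of the Dirichlet Laplacian. Let $V_h\subset H_0^1(\Omega)$ be the linear finite
element spaces on a shape-regular family of meshes. In an $L^2(\Omega)$-orthonormal basis of
$V_h$, the discrete problem takes the form $Au=\lambda u$, and the previous sections apply to
subspaces $\K\subset V_h$. The min-max principle and \cite{LiYau} give
\begin{equation}\label{eq:weyl}
\mu_j\le1/\lambda_j(\Omega)\le C_0j^{-2/d},
\end{equation}
with $C_0$ depending only on $\Omega$. For fixed $j$, we have $\lambda_j\to\lambda_j(\Omega)$ as
$h\to0$ \cite{StrangFix}.

For the lower bound we need many eigenvalues in short intervals. A standard quasimode argument
supplies them.

\begin{lemma}\label{lem:window}
There are $R,c_0>0$, depending only on $\Omega$, such that for every $\omega\ge1$ at least
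$c_0\omega^{d-1}$ indices $j$ satisfy $|\sqrt{\lambda_j(\Omega)}-\omega|<R$.
\end{lemma}
\begin{proof}
Take a closed cube $\Omega_0\subset\Omega$ of side $l$, and $\chi\in C_c^\infty(\Omega)$ equal to
$1$ on $\Omega_0$. Let $\Xi$ consist of the points of $(2\pi/l)\mathbb Z^d$ within distance
$2\pi\sqrt d/l$ of the sphere of radius $\omega$. Their lattice cells cover the sphere, so
$\#\Xi\ge c_0\omega^{d-1}$. For a trigonometric polynomial $p$ with frequencies in $\Xi$, the
product rule, periodicity and Parseval's identity give
\[
\|(\Delta+\omega^2)(\chi p)\|_{L^2(\Omega)}\le R\omega\|p\|_{L^2(\Omega_0)}
\le R\omega\|\chi p\|_{L^2(\Omega)} .
\]
The functions $\chi p$ form a space of dimension $\#\Xi$. By the spectral theorem, at least
$\#\Xi$ eigenvalues satisfy $|\lambda_j(\Omega)-\omega^2|\le R\omega$. Divide by
$\sqrt{\lambda_j(\Omega)}+\omega$ to conclude.
\end{proof}

\begin{theorem}\label{thm:laplace}
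Let $d\le3$. There are $c,C,H_0>0$, depending only on $\Omega$, such that the following statements
hold for $H\le H_0$.
\begin{enumerate}
\item[(i)] For every $h$, each $(H,2)$-accurate $\K\subset V_h$ satisfies
$\eta_\K\le CH^{6/(6+d)}$.
\item[(ii)] If $h$ is small enough, depending on $H$, some $(H,2)$-accurate $\K\subset V_h$ with
$\dim\K\le CH^{-d}$ satisfies $\eta_\K\ge cH^{6/(6+d)}$.
\item[(iii)] Fix $k$ with $\lambda_k(\Omega)<\lambda_{k+1}(\Omega)$, and let the constants also
depend on $k$. If $h$ is small enough, depending on $H$ and $k$, then
\[
cH^{12/(6+d)}\le\sup_\K\rho_\K\le CH^{12/(6+d)},
\]
where $\K$ ranges over the $(H,2)$-accurate subspaces of $V_h$ satisfying (\ref{eq:regular}).
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from (\ref{eq:weyl}) and Theorem \ref{thm:orders}(i).

For (ii), we repeat the proof of Theorem \ref{thm:orders}(ii) with $s=2$. By (\ref{eq:weyl}),
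$m\le CH^{-d}$, and the conditions $n\ge3m$ and $\mu_{n-m+1}\le H^2/2$ hold for small $h$. Only
(\ref{eq:density}) remains to be checked.

Let $\tau\in\mathcal D$, so that $\tau\asymp H^{12/(6+d)}$ is small. Since $d\le3$, we have
$r\le c_1\tau^{-d/6}\le c_1\tau^{-1/2}$. The map $t\mapsto t^{-1/2}$ sends an open subinterval of
$(\tau,2\tau)$ of length $\tau/(2r)$ to an interval above $(2\tau)^{-1/2}$, of length
\[
\ell\ge2^{-7/2}\tau^{-1/2}/r\ge2^{-7/2}/c_1 .
\]
For small $c_1$ we have $\ell\ge2R$. The image then contains at least $\ell/(4R)$ disjoint open
intervals of length $2R$. By Lemma \ref{lem:window}, the original subinterval contains at least
$c_2\tau^{-d/2}/r$ of the numbers $1/\lambda_j(\Omega)$, with $c_2$ depending only on $\Omega$.
The construction uses finitely many such open subintervals. For small $h$, they contain at least
as many of the discrete values $\mu_j$. This proves (ii).

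For (iii), the gap $\mu_k-\mu_{k+1}$ is bounded below for small $h$. The upper bound follows from
(i) and (\ref{eq:twosided}). For small $H$, the sets $B_a$ just used contain only indices
greater than $k$. By the last assertion of Lemma \ref{lem:construct}, the space in (ii) satisfies
(\ref{eq:regular}) and $\eta_{\K+\U}\ge cH^{6/(6+d)}$. The lower bound in (\ref{eq:twosided})
finishes the proof.
\end{proof}

\begin{remark}\label{rem:mesh}
When only Ritz values are tested, an ordinary mesh can already show the loss. Work in
$H_0^1(0,1)$, and let $\K$ be the linear element space with one element $(0,b)$, $H\le b\le1/2$,
and all other elements of length at most $H$. Its energy complement consists of the functions
vanishing at the nodes, so $\eta_\K=b/\pi$.

On the larger space of all functions that are linear on $(0,b)$, the $j$th Ritz value
$\omega_j^2$ solves
\[
\phi(b\omega_j)+(1-b)\omega_j=j\pi,\qquad \phi(y)=\operatorname{arccot}(1/y-y/3)\in(0,\pi).
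\]
Since $y-\phi(y)\le Cy^3$ and $\omega_j\le2j\pi$, we get $(j\pi)^{-2}-\omega_j^{-2}\le Cb^3$.
Passing to $\K$ adds at most $H^2/\pi^2$, by Weyl's inequality. With $b=cH^{2/3}$ and $H$ small,
this sparse space is $(H,0)$-accurate, while $\eta_\K\asymp H^{2/3}=\psi_0(H)$.
\end{remark}

\section{Concluding remarks}
The Ritz pairs of a subspace bound its Aubin--Nitsche constant, but with a loss. From Ritz values
alone, the worst case is given exactly by (\ref{eq:eta}). With gap-free, second order accuracy of
all Ritz values and vectors, the worst order for the Laplacian in dimensions $d\le3$ is
$H^{6/(6+d)}$. A mode-by-mode test of this accuracy therefore guarantees that the asymptotic
factor of Algorithm \ref{alg} tends to zero with $H$, but it cannot guarantee the order $H^2$.

The subspaces of Lemma \ref{lem:construct} are built from eigenvectors, and Remark \ref{rem:mesh}
is our only sparse example. We do not know whether requiring a local basis improves the exponent
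$6/(6+d)$.

\end{document}
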